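# Optimal Per-Machine Predictions for Unrelated-Machines Makespan Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Baba, Bampis and Mitropoulos (2026) obtained a polynomial-time $(1+\varepsilon)$-approximation for $R\|C_{\max}$ from a prediction that names the heavy jobs of every machine. We ask how much must be predicted about each machine if no job is named, so that the prediction is a fixed statistic of the machine's job sizes. For integer processing times and makespan $T$, we determine the answer exactly. Unless $\mathrm P=\mathrm{NP}$, the fewest values such a statistic can take while permitting polynomial-time recovery of an optimal schedule is the number of integer partitions of $T$. The reason is that confusing *any* two partitions of $T$ already leaves the problem NP-hard. For a $(1+\varepsilon)$-approximation, $O(1/\varepsilon)$ bits per machine suffice and $\Omega(1/\sqrt\varepsilon)$ are necessary. We also recover the smoothness guarantee of Baba et al. without job names, and compute an accurate prediction in time $O(1/\varepsilon)^{4m}$ times a polynomial.

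## 1 Introduction

In makespan scheduling on unrelated machines, $R\|C_{\max}$, job $j$ takes time $p_{ij}$ on machine $i$, and $n$ jobs must be distributed over $m$ machines so that the largest load is minimized. Lenstra, Shmoys and Tardos [12] gave a $2$-approximation and proved that ratios below $3/2$ are NP-hard.

Learning-augmented algorithms get around such barriers using predicted information about a good solution. Baba, Bampis and Mitropoulos [4] predict the machines of the *heavy* jobs, those that take more than $\varepsilon\,\mathrm{OPT}$ time in an optimal schedule. They obtain ratio $1+\varepsilon$ from an accurate prediction, and a bound that grows additively with the errors. When motivating this model, they set aside machine loads as aggregate information that does not identify the heavy assignments.

There are many aggregates between the load of a machine and the list of its jobs. One could predict the number of jobs, the variance of their sizes, a histogram, or a hash of the sizes. We call any fixed function of a machine's job sizes a *summary*, and we ask: **what is the smallest summary that makes the problem easy?**

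In this work, we answer this question exactly for optimal schedules, and up to a polynomial in the number of bits for approximate ones. Job names turn out to be unnecessary, but for an optimal schedule the sizes cannot be compressed at all. If a summary takes the same value on two different ways of filling a machine completely, then NP-hardness persists. Table 1 compares the resulting bounds with earlier ones.

**Table 1.** Polynomial-time guarantees from accurate predictions. Here $\operatorname{par}(T)$ is the number of integer partitions of $T$. In our rows, the algorithm is also given $T=\mathrm{OPT}$.

| Source | Prediction for each machine | Ratio |
|---|---|---|
| [12] | none | $2$ |
| [18] | one bit: whether it has a long job | $\sqrt3$ |
| [4] | its heavy jobs, $O(\varepsilon^{-1}\log n)$ bits | $1+\varepsilon$ |
| Corollary 5.3 | a summary of $O(1/\varepsilon)$ bits | $1+\varepsilon$ |
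| Theorem 6.2 | any summary of $o(1/\sqrt\varepsilon)$ bits | $1+\varepsilon$ is NP-hard |
| Corollary 5.3 | a summary with $\operatorname{par}(T)$ values | $1$ |
| Theorem 6.2 | any summary with fewer values | below $1+1/T$ is NP-hard |

Our contributions are the following.

- For every two distinct partitions $A,B$ of $T$, finding a schedule of makespan $T$ is NP-hard, even if some schedule gives every machine the job sizes $A$ or $B$ (Theorem 6.1). This is our main result.
- Consequently, an optimal summary has exactly $\operatorname{par}(T)$ values, or about $3.70\sqrt T$ bits. Ratio $1+\varepsilon$ takes $\varepsilon^{-\Theta(1)}$ bits per machine (Theorem 6.2).
- The consistency, smoothness and robustness bound of [4] remains achievable after all job names are erased from the prediction (Theorem 5.2).
- A $(1+\varepsilon)$-approximate schedule, and hence an accurate prediction, can be computed in time $O(1/\varepsilon)^{4m}$ times a polynomial (Theorem 7.1). This removes the $m^{O(m)}$ factor of earlier schemes.

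## 2 Related work

**Learning-augmented approximation algorithms.** Antoniadis et al. [1] gave guarantees for selection problems in terms of false positives and false negatives. Baba et al. [4] developed such guarantees for $R\|C_{\max}$, and Xefteris [20] studied predicted assignments for restricted assignment. Bampis et al. [6] compared noisy encodings of a complete schedule. In all of these models the prediction refers to individual items or jobs.

**Advice about machines.** The closest work is by Schieber, Shachnai and Tamir [18]. They show that knowing which machines run a long job gives ratio $\sqrt3$, and they prove hardness of approximation for this oracle. They also observe that job counts can be made uninformative by adding dummy jobs. These negative results concern particular statistics, whereas ours covers every statistic with too few values. Rounded machine patterns have also been used as advice for online scheduling on identical machines [17].

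**Scheduling without predictions.** The $3/2$-hardness of [12] is the case $A=(2)$, $B=(1,1)$ of Theorem 6.1. Azar, Panigrahi and Vardi [3] recently excluded constant ratios below $2$ under the Almost-Exponential Time Hypothesis. Our lower bounds assume only $\mathrm P\ne\mathrm{NP}$. For few machines, approximation schemes go back to Horowitz and Sahni [9]. The best bounds we know are $n(m/\varepsilon)^{O(m)}$ [11] and $O(n)+(m/\varepsilon)^{O(m)}$ [10]; see [21] for a recent account.

**Techniques we borrow.** Our rounding is that of Shmoys and Tardos [19]. It is known that size counts for each machine reduce scheduling to matching; see, for example, [14] and the use of configurations in [5]. Our upper bounds on summaries are short developments of these ideas. The lower bound uses the set-cover construction of Lund and Yannakakis [13], and the idea of enforcing consistency with expanders goes back to Papadimitriou and Yannakakis [15].

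## 3 Problem setup

**Problem definition.** Each $p_{ij}$ is a positive integer or $\infty$, and $P$ is the largest finite value. A schedule is a map $\sigma\colon[n]\to[m]$ that uses only finite processing times. Its loads are $\ell_i(\sigma)=\sum_{j:\sigma(j)=i}p_{ij}$, and $C_{\max}(\sigma)=\max_i\ell_i(\sigma)$. In *restricted assignment*, each job has a size $p_j$ and $p_{ij}\in\{p_j,\infty\}$.

**Prediction model.** The *profile* $Q_i(\sigma)$ of machine $i$ is the multiset $\{p_{ij}:\sigma(j)=i\}$. A *profile prediction* $\widehat Q$ gives each machine a multiset $\widehat Q_i$ of positive rationals, called *slots*. For $t\ge0$, let $N_i^\sigma(t)$ and $\widehat N_i(t)$ count the elements of $Q_i(\sigma)$ and $\widehat Q_i$ that exceed $t$. Then
$$\ell_i(\sigma)=\int_0^\infty N_i^\sigma(t)\,dt. \tag{1}$$

**Summaries.** Fix a positive integer $T$. A *summary* is a function $\lambda$ on multisets of positive integers with sum at most $T$. It is chosen before the instance. We call $\lambda$ *$\rho$-sufficient* if some polynomial-time algorithm has the following property. For every instance and every schedule $\sigma$ with $C_{\max}(\sigma)\le T$, given the instance and
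$$\lambda(Q_1(\sigma)),\ \dots,\ \lambda(Q_m(\sigma)),$$
it returns a schedule of makespan at most $\rho T$.

Let $b(T,\rho)$ be the smallest number of values taken by a $\rho$-sufficient summary. Define $b_h(T,\rho)$ in the same way, considering only profiles with at most $h$ elements and schedules $\sigma$ with at most $h$ jobs per machine. Our lower bounds allow the algorithm to depend arbitrarily on $T$ and $\lambda$. Our upper bounds all use the algorithm of the next section.

## 4 Algorithm

As in [4], the algorithm has two layers. The inner layer completes a profile prediction at a fixed threshold $\tau\ge0$. The outer layer searches over thresholds and small repairs of the prediction.

### 4.1 Inner layer: filling the predicted slots

**Step 1: Solve an LP that trusts the slots above $\tau$.** A fractional assignment has variables $x_{ij}\ge0$ for the pairs with $p_{ij}<\infty$, and satisfies $\sum_i x_{ij}=1$ for every $j$. Write $X_i(t)=\sum_{j:p_{ij}>t}x_{ij}$. Over fractional assignments, minimize $Z$ subject to
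$$
\begin{aligned}
X_i(t)&\le\widehat N_i(t) &&\text{for all } i \text{ and } t\ge\tau,\\
\sum_j\min\{p_{ij},\tau\}\,x_{ij}+\sum_{q\in\widehat Q_i}\max\{q-\tau,0\}&\le Z&&\text{for all } i.
\end{aligned}\tag{2}
$$
Since $X_i$ is nonincreasing, the first constraint need only be imposed at $t=\tau$ and at the slot sizes above $\tau$. The LP therefore has polynomial size.

**Step 2: Round.** If (2) is feasible, apply the following form of Shmoys–Tardos rounding to an optimal solution. Appendix A.1 recalls the proof.

**Lemma 4.1 (Rounding [19]).** *From a fractional assignment $x$, one can compute in polynomial time a schedule $S$ with $N_i^S(t)\le\lceil X_i(t)\rceil$ for all $i$ and all $t\ge0$.*

### 4.2 Outer layer: thresholds and missing slots

**Step 1: Compute the baseline.** Run the $2$-approximation of [12].

**Step 2: Search around the prediction.** Given a budget $K\ge0$, enumerate all sets of at most $K$ pairs $(i,j)$ with $p_{ij}<\infty$. For each set, add a slot of size $p_{ij}$ to $\widehat Q_i$ for each of its pairs. Then run the inner layer for every $\tau$ in $\Lambda=\{0\}\cup\{p_{ij}:p_{ij}<\infty\}$.

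**Step 3: Return the best schedule found.**

## 5 Analysis

### 5.1 Prediction error measures

For a schedule $\sigma$, define the *underestimation threshold*
$$r^-=\min\{\tau\ge0: N_i^\sigma(t)\le\widehat N_i(t)\text{ for all } i \text{ and all } t\ge\tau\}.$$
If jobs and slots are sorted in decreasing order on each machine, $r^-$ is the size of the largest job that does not fit the slot of the same rank. For $\tau\ge r^-$, the *excess* of machine $i$ is
$$r_{i,\tau}^+=\int_\tau^\infty\bigl(\widehat N_i(t)-N_i^\sigma(t)\bigr)\,dt.$$

### 5.2 Guarantees for the inner layer

**Theorem 5.1 (Inner-layer guarantee).** *For every schedule $\sigma$ and every rational $\tau\ge r^-$, the inner layer returns in polynomial time a schedule $S$ with*
$$C_{\max}(S)\le\tau+\max_i\bigl\{\ell_i(\sigma)+r_{i,\tau}^+\bigr\}.$$

*Proof.* The left side of the second constraint in (2) equals $\int_0^\tau X_i+\int_\tau^\infty\widehat N_i$. The indicator vector of $\sigma$ satisfies the first constraint because $\tau\ge r^-$. By (1), it satisfies the second with $Z=\max_i\{\ell_i(\sigma)+r^+_{i,\tau}\}$. So the LP optimum $Z^\star$ is at most this value.

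Since $\widehat N_i$ is integer-valued, Lemma 4.1 gives $N_i^S(t)\le\widehat N_i(t)$ for $t\ge\tau$. Hence
$$\ell_i(S)\le\int_0^\tau(X_i(t)+1)\,dt+\int_\tau^\infty\widehat N_i(t)\,dt\le Z^\star+\tau.\qquad\blacksquare$$

### 5.3 Guarantees for the outer layer

We recall the error measures of [4]. Let $\widehat\phi$ be a predicted partial assignment with finite processing times, let $\sigma^\star$ be optimal, and let $\varepsilon\in(0,1)$. Let $J^+$ consist of the predicted jobs with $p_{\widehat\phi(j),j}>\varepsilon\,\mathrm{OPT}$. A job $j\notin J^+$ is *missed* if $p_{\sigma^\star(j),j}>\varepsilon\,\mathrm{OPT}$. Let $R_K^-$ be the $(K+1)$-st largest size in $\sigma^\star$ of a missed job, or $0$ if at most $K$ jobs are missed. Finally, let
$$R^+=\max_i\sum_{j\in J^+:\ \widehat\phi(j)=i\ne\sigma^\star(j)}p_{ij}.$$

**Theorem 5.2 (Job names can be erased).** *Given only the multisets $\widehat Q_i=\{p_{ij}:\widehat\phi(j)=i\}$, the outer layer returns a schedule $S$ such that, for every $\varepsilon\in(0,1)$,*
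$$C_{\max}(S)\le\min\bigl\{\mathrm{OPT}+\max\{\varepsilon\,\mathrm{OPT},R_K^-\}+R^+,\ 2\,\mathrm{OPT}\bigr\}.$$
*Its running time is $(mn)^K\operatorname{poly}(m,n,\log P)$.*

*Proof.* Let $\sigma$ follow $\widehat\phi$ on $J^+$ and $\sigma^\star$ elsewhere, so that $C_{\max}(\sigma)\le\mathrm{OPT}+R^+$. Consider the iteration that adds the pairs $(\sigma^\star(j),j)$ for the $K$ largest missed jobs, or for all of them if there are fewer. Put $\theta=\max\{\varepsilon\,\mathrm{OPT},R_K^-\}$. On every machine, the slots larger than $\theta$ are now exactly the sizes larger than $\theta$ in $\sigma$.

Let $\tau$ be the largest element of $\Lambda$ with $\tau\le\theta$. No job or slot has size in $(\tau,\theta]$, so $\widehat N_i=N_i^\sigma$ on $[\tau,\infty)$. Theorem 5.1 then gives makespan at most $C_{\max}(\sigma)+\theta$. The baseline gives $2\,\mathrm{OPT}$, and the running time follows by counting iterations. $\blacksquare$

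**Interpretation.** This is the main bound of [4], obtained from less information. Naming the wrong job now costs nothing if it has the right size on the predicted machine.

### 5.4 Short summaries

**Corollary 5.3 (Upper bounds).** *For all $T,h\ge1$ and rational $\varepsilon\in(0,1)$,*
$$b(T,1)\le\operatorname{par}(T),\qquad b(T,1+\varepsilon)\le e^{2\lceil2/\varepsilon\rceil+1},\qquad b_h(T,1+\varepsilon)\le(h/\varepsilon+h+1)^{h-1}.$$

*Proof of the first bound.* Pad each profile with ones until its sum is $T$, and use the resulting partition as $\widehat Q_i$. Then $r^-=0$ and $\ell_i(\sigma)+r_{i,0}^+=T$. Apply Theorem 5.1 with $\tau=0$. $\blacksquare$

The other two bounds follow by rounding sizes upward; see Appendix A.2.

## 6 Lower bounds

### 6.1 Any two profiles are hard

**Theorem 6.1 (Two-profile hardness).** *Fix two distinct partitions $A,B$ of an integer $T$. Given a restricted-assignment instance with $m$ machines and total job size $mT$, it is NP-hard to distinguish the following cases.*

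- *Yes: in some schedule, every machine has profile $A$ or $B$.*
- *No: every schedule has makespan at least $T+1$.*

We first derive the answer to our question.

**Theorem 6.2 (Size of an optimal summary).** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For $1\le\rho<1+1/T$, every $\rho$-sufficient summary is injective on the partitions of $T$, and $b(T,\rho)=\operatorname{par}(T)$.*
2. *As $\varepsilon\to0$, we have $2^{\Omega(1/\sqrt\varepsilon)}\le\sup_Tb(T,1+\varepsilon)\le2^{O(1/\varepsilon)}$.*
3. *For fixed $h$ and $\varepsilon\to0$, we have $\sup_Tb_h(T,1+\varepsilon)=\Theta(\varepsilon^{-(h-1)})$.*

*Proof.* Suppose that $\lambda$ is $\rho$-sufficient, $\rho<1+1/T$, and $\lambda(A)=\lambda(B)$ for distinct partitions $A,B$ of $T$. Given an instance from Theorem 6.1, report this common value for every machine and run the algorithm up to its time bound. In the Yes case the prediction is accurate, so the algorithm returns a schedule of makespan less than $T+1$. In the No case there is no such schedule. This would give $\mathrm P=\mathrm{NP}$. With Corollary 5.3, part 1 follows.

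The upper bounds in parts 2 and 3 also come from Corollary 5.3. For the lower bounds take $T=\lceil1/\varepsilon\rceil-1$, so that $\varepsilon<1/T$. Part 2 follows from the Hardy–Ramanujan estimate $\ln\operatorname{par}(T)\sim\pi\sqrt{2T/3}$ [8]. For part 3, the argument above forces injectivity on partitions with at most $h$ parts. There are at least $\binom{T+h-1}{h-1}/h!$ of these. $\blacksquare$

**Interpretation.** Since $\operatorname{par}(3)=3$ and $\operatorname{par}(4)=5$, no choice of one bit per machine gives a ratio below $4/3$ for all $T$, and no choice of two bits gives a ratio below $5/4$.

The theorem also rules out specific statistics. The profiles $(6,5,1)$ and $(7,3,2)$ have the same count, sum and sum of squares, so knowing all three on every machine cannot give a ratio below $13/12$. More generally, the first $r$ power sums and the $r$ largest sizes together take only $T^{O(r^2)}$ values. For no fixed $r$ do they permit an approximation scheme.

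### 6.2 Two ingredients

For $A=(2)$ and $B=(1,1)$, one machine acts as a switch, because it must exchange all of $A$ for all of $B$. For general profiles this fails, since many sub-multisets of $A$ and $B$ may have equal sums.

A weaker property always holds. Once common parts are removed, one job cannot be exchanged for one job, so every exchange involves at least three jobs. We connect machines by an expander, in which this property forces any nontrivial exchange to spread to a constant fraction of the machines. The result is a switch that is accurate up to a constant factor. That is enough, because set cover is hard to approximate within every constant.

Both lemmas below are standard in nature. We prove the forms we need in Appendices A.3 and A.4.

**Lemma 6.3 (Layered expanders).** *Let $L\ge2$, let $d_1,\dots,d_{L-1}\in[T]$, and put $\alpha=(9L2^T)^{-5}$. For every $D\ge1$, there is a multigraph with $L$ layers of $D$ vertices each such that:*

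- *its edges consist of $d_t$ perfect matchings between layers $t$ and $t+1$, for each $t<L$;*
- *every nonempty vertex set $Y$ that spans at least $\frac65|Y|$ edges has $|Y|>\alpha D$.*

**Lemma 6.4 (Cover gap).** *For every integer $c\ge1$, there is a constant $D_0$ for which the following is NP-hard. Given a family $\mathcal F$ of nonempty sets of size at most $D_0$ with union $U$, distinguish these cases.*

- *Yes: some subfamily partitions $U$.*
- *No: every subfamily $\mathcal F'$ that covers $U$ has $\sum_{F\in\mathcal F'}|F|>c|U|$.*

### 6.3 Proof of Theorem 6.1

**Parameters.** Write $A=C\uplus A'$ and $B=C\uplus B'$, where $C$ is the multiset intersection. Since $A\neq B$ have equal sums, $A'$ and $B'$ are nonempty, share no value, and have the same sum $s\le T$. Put $W_t=A'$ for even $t$ and $W_t=B'$ for odd $t$. Set
$$L=4T+1,\qquad\alpha=(9L2^T)^{-5},\qquad c=LT/\alpha.$$
Let $(U,\mathcal F)$ be an instance of Lemma 6.4 for this $c$.

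**Machines.** For each $F\in\mathcal F$, take a separate graph $G_F$ from Lemma 6.3, with $D=|F|$ and with $d_t$ equal to the number of parts of $W_t$. As $|F|\le D_0$, it can be found by exhaustive search in constant time. Index the first layer by the elements of $F$. Index the matchings between layers $t$ and $t+1$ by the parts of $W_t$, counted with multiplicity.

The machines are the vertices of all the graphs $G_F$, together with $|U|$ *pool machines*.

**Jobs.** There are three kinds.

1. Every machine has *private jobs* with sizes $C$, which can run only there.
2. Every $u\in U$ has *element jobs* with sizes $W_0$. They can run on the first-layer machine indexed by $u$ in any $G_F$ with $u\in F$.
3. Every machine in layer $t$ *owns* jobs with sizes $W_t$. For $t<L$, such a job can run on its owner or on the owner's partner in the corresponding matching to layer $t+1$. For $t=L$, it can run on its owner or on any pool machine.

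The non-private jobs form groups of total size $s$, one for each graph vertex and one for each element. There are $m$ such groups, so the total job size is $m(T-s)+ms=mT$.

**Completeness.** Suppose that $\mathcal F'$ partitions $U$. For $F\notin\mathcal F'$, leave every owned job of $G_F$ on its owner. A machine in layer $t$ then has profile $C\uplus W_t$.

For $F\in\mathcal F'$, place the element jobs of all $u\in F$ in $G_F$, and move every owned job off its owner. Each last-layer machine sends its owned jobs to a separate pool machine, which is possible because $\sum_{F\in\mathcal F'}|F|=|U|$. A machine in layer $t$ now has profile $C\uplus W_{t-1}$, and every pool machine has profile $C\uplus W_L$. All these profiles are $A$ or $B$.

**Soundness.** Suppose that some schedule has makespan at most $T$. The total size is $mT$, so every load is exactly $T$. For $F\in\mathcal F$, let $V_F$ be the total size of the element jobs placed in $G_F$. We claim that
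$$V_F>0\quad\Longrightarrow\quad V_F>\alpha|F|/L. \tag{3}$$

Fix $F$ with $V=V_F>0$. Call an owned job *moved* if it does not run on its owner. The private and owned jobs of a machine have total size $T$. Hence each machine of $G_F$ receives from elsewhere exactly the total size that it gives away. Summing over one layer at a time, the moved jobs owned by layer $t$ have total size $V$ for every $t\in[L]$.

Let $\nu_t$ be the number of these jobs, and let $\nu_0$ be the number of element jobs placed in $G_F$. All sizes lie in $[1,T]$, so
$$V/T\le\nu_t\le V\qquad(0\le t\le L).$$

Let $Y$ be the set of machines of $G_F$ that give away at least one job. These are also exactly the machines of $G_F$ that receive a job. The set $Y$ is nonempty and
$$|Y|\le\nu_1+\dots+\nu_L\le LV. \tag{4}$$
A moved job owned by a layer $t<L$ corresponds to an edge of $G_F$ with both ends in $Y$. The number of these edges is
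$$\nu=\nu_1+\dots+\nu_{L-1}\ge(L-1)V/T=4V.$$

A machine of $Y$ in layer $t$ receives sizes from $W_{t-1}$ and gives away sizes from $W_t$, with equal positive totals. These two multisets share no value, so the machine receives or gives away at least three jobs in all. Counting incidences gives
$$3|Y|\le2\nu+\nu_0+\nu_L\le2\nu+2V\le\tfrac52\nu.$$
Thus $Y$ spans at least $\frac65|Y|$ edges, and Lemma 6.3 gives $|Y|>\alpha|F|$. Together with (4), this proves (3).

Every element job is scheduled, so $\mathcal F'=\{F:V_F>0\}$ covers $U$, and $\sum_FV_F=s|U|$. By (3),
$$\sum_{F\in\mathcal F'}|F|\le\frac L\alpha\sum_FV_F\le\frac{LT}\alpha|U|=c|U|.$$
So $(U,\mathcal F)$ is not a No instance. $\blacksquare$

**Remark 6.5 (Different summaries on different machines).** Suppose machine $i$ has its own summary $\lambda_i$, with fewer than $\operatorname{par}(T)$ values and a table computable in time polynomial in $i$. The lower bound still holds. The number $m$ in the construction does not depend on $A,B$, and among the first $m\operatorname{par}(T)^2$ machines, some $m$ confuse the same pair. Run the construction on these, and give every other machine one private job of size $T$.

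**Remark 6.6 (Other objectives).** The two cases of Theorem 6.1 differ in whether all loads can be equal. The same promise therefore leaves it NP-hard to maximize the minimum load. It also leaves it NP-hard to minimize $\sum_jw_jC_j$, since for $w_j=p_j$ this objective equals $\frac12\sum_i\ell_i^2+\frac12\sum_jp_j^2$.

## 7 Computing an accurate prediction

Trying all values of the summary in Corollary 5.3 gives an approximation scheme with $2^{O(m/\varepsilon)}$ trials. By Theorem 6.2, exhaustive enumeration of any sufficient summary needs $2^{\Omega(m/\sqrt\varepsilon)}$ trials. A direct computation can be much faster.

**Theorem 7.1 (Single-exponential scheme).** *For $\varepsilon\in(0,1)$, a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $O(1/\varepsilon)^{4m}\operatorname{poly}(m,n,\log P)$.*

Put $k=\lceil4/\varepsilon\rceil$ and $\delta=1/k$. By binary search over integer targets, it suffices to give a procedure that returns either "fail" or a schedule of makespan at most $(1+4\delta)T$, and never fails when $\mathrm{OPT}\le T$. Scale so that $T=1$.

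For $d\in\mathbb Z_{\ge0}^m$ with $\sum_id_i\le km$, define the *core*
$$J_d=\{j:\ p_{ij}>\delta/(d_i+1)\text{ for every machine } i\}.$$

**Lemma 7.2 (A core contains the heavy jobs).** *If $\mathrm{OPT}\le1$, there are such a vector $d$ and a schedule of makespan at most $1+\delta$ in which every job outside $J_d$ takes time at most $\delta$.*

*Proof.* Start with an optimal schedule, and let $H$ be the set of jobs that take more than $\delta$ time in it. Then $|H|\le km$.

For $i=1,\dots,m$, sort the current set $H$ by nondecreasing $p_{ij}$. Let $d_i$ be the length of the longest prefix whose total time on machine $i$ is at most $\delta$. Move that prefix to machine $i$ and delete it from $H$. If any job remains, the first $d_i+1$ jobs had total time above $\delta$. Every remaining job therefore has $p_{ij}>\delta/(d_i+1)$.

At the end, $H\subseteq J_d$ and $\sum_id_i\le km$. Each machine has gained at most $\delta$ load, and every job outside $H$ takes time at most $\delta$. $\blacksquare$

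*Proof of Theorem 7.1.* Enumerate the $\binom{km+m}{m}\le(e(k+1))^m$ vectors $d$. For each, round the times of core jobs on machine $i$ up to multiples of $\delta^2/(d_i+1)$. By the definition of $J_d$, each time grows by a factor of at most $1+\delta$.

Let $\beta=(1+\delta)^2\le2$. Adding one core job at a time, compute all rounded load vectors $y\in[0,\beta]^m$ attainable by assigning the core, with one assignment for each. By the AM–GM inequality, the number of states in this dynamic program is at most
$$\prod_i\bigl(2k^2(d_i+1)+1\bigr)\le\bigl(3k^2(k+1)\bigr)^m.$$

For each $y$, solve an LP for a fractional assignment of the other jobs that uses only times at most $\delta$ and has load at most $\beta-y_i$ on machine $i$. If the LP is feasible, Lemma 4.1 and (1) round it with additive loss $\delta$. The resulting makespan is at most $\beta+\delta\le1+4\delta$.

When $\mathrm{OPT}\le1$, the schedule of Lemma 7.2 shows that one of these LPs is feasible. Multiplying the two counts gives the running time. $\blacksquare$

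**Interpretation.** For fixed $\varepsilon$, the running time is polynomial whenever $m=O(\log n)$. The bounds of [10, 11] give this only for $m=O(\log n/\log\log n)$, although their dependence on $n$ is linear.

## 8 Conclusion

We determined how much a fixed statistic of job sizes must reveal about each machine. For optimal schedules it must separate all partitions of the makespan, and a statistic with that many values suffices. For ratio $1+\varepsilon$, the number of bits is independent of $n$ and $m$ and lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$. We leave the exact exponent open. Our reduction relies on forbidding one-for-one exchanges, which is no longer possible when job sizes differ by less than the permitted overload.

## References

[1] A. Antoniadis, M. Eliáš, A. Polak, M. Venzin. Approximation algorithms for combinatorial optimization with predictions. ICLR, 2025.

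[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] Y. Azar, D. Panigrahi, O. Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711.

[4] K. Baba, E. Bampis, G. Mitropoulos. Learning-augmented approximation for unrelated-machines makespan scheduling. arXiv:2606.13133.

[5] É. Bamas, A. Lindermayr, N. Megow, L. Rohwedder, J. Schlöter. Santa Claus meets makespan and matroids: algorithms and reductions. SODA, 2024.

[6] E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[8] G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 1918.

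[9] E. Horowitz, S. Sahni. Exact and approximate algorithms for scheduling nonidentical processors. *J. ACM*, 1976.

[10] K. Jansen, M. Mastrolilli. Scheduling unrelated parallel machines: linear programming strikes back. Technical report, University of Kiel, 2010.

[11] K. Jansen, L. Porkolab. Improved approximation schemes for scheduling unrelated parallel machines. *Math. Oper. Res.*, 2001.

[12] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.

[13] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[14] M. Mnich, A. Wiese. Scheduling and fixed-parameter tractability. *Math. Program.*, 2015.

[15] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

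[17] M. P. Renault, A. Rosén, R. van Stee. Online algorithms with advice for bin packing and scheduling problems. arXiv:1311.7589.

[18] B. Schieber, H. Shachnai, T. Tamir. Trusted advice for scheduling on unrelated machines. arXiv:2611.29883.

[19] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 1993.

[20] M. Xefteris. From estimates to schedules: learning-augmented restricted assignment. arXiv:2606.08377.

[21] Faster approximation schemes for scheduling on related machines. arXiv:2612.42845.

## Appendix A. Proofs deferred from the main text

### A.1 Proof of Lemma 4.1

Create a node $(i,q)$ for each distinct finite processing time $q$ on machine $i$. Join the nodes of each machine in a directed path, in decreasing order of $q$, ending at a common sink. Give the arc leaving $(i,q)$ capacity $\lceil\sum_{j:p_{ij}\ge q}x_{ij}\rceil$. Each job $j$ supplies one unit of flow and has an arc to every node $(i,p_{ij})$.

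The assignment $x$ defines a feasible flow. The capacities are integers, so an integral feasible flow can be found in polynomial time. It defines the required schedule. $\blacksquare$

### A.2 Remaining bounds of Corollary 5.3

**Second bound.** Let $k=\lceil2/\varepsilon\rceil$ and $\delta=1/k$. The summary deletes sizes at most $\delta T$ and rounds each other size up to the next number of the form $\delta T(1+\delta)^r$, $r\ge1$. Use the rounded sizes as slots, with $\tau=\delta T$. Then $r^-\le\tau$, and $r_{i,\tau}^+$ is the total rounding increase on machine $i$, which is at most $\delta T$. Theorem 5.1 gives makespan at most $(1+2\delta)T\le(1+\varepsilon)T$.

A value of the summary is a sequence of multiplicities $(a_r)$ with $\sum_ra_r(1+\delta)^r\le k+1$. Every such sequence satisfies $\exp\bigl(k+1-\sum_ra_r(1+\delta)^r\bigr)\ge1$. Summing this expression over all finitely supported sequences bounds the number of values by
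$$e^{k+1}\prod_{r\ge1}\bigl(1-e^{-(1+\delta)^r}\bigr)^{-1}\le\exp\Bigl(k+1+2\sum_{r\ge1}e^{-1-r\delta}\Bigr)\le e^{2k+1}.$$
Here we used $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$, and $\sum_{r\ge1}e^{-r\delta}\le k$.

**Third bound.** Round each size up to a multiple of the unit $\varepsilon T/h$. The rounded profile has at most $M=\lfloor h/\varepsilon\rfloor+h$ units. Enlarge its largest part, creating one if the profile is empty, until it has exactly $M$ units. The result is a partition of $M$ into at most $h$ parts, and there are at most $(M+1)^{h-1}$ of these. Theorem 5.1 with $\tau=0$ gives makespan at most $M\varepsilon T/h\le(1+\varepsilon)T$. $\blacksquare$

### A.3 Proof of Lemma 6.3

Choose all matchings independently and uniformly. Fix a set $Y$ of size $v$ with $1\le v\le\alpha D$. There are at most $Tv$ pairs consisting of a vertex of $Y$ and a matching from its layer to the next. If $Y$ spans at least $6v/5$ edges, then for some $\lceil6v/5\rceil$ of these pairs the partner of the vertex lies in $Y$.

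Fix such a collection of pairs and reveal the partners one at a time. Suppose all previous partners lie in $Y$, and $a$ of them came from the current matching. The next partner then lies in $Y$ with probability at most $(v-a)/(D-a)\le v/D$.

By a union bound, the probability that some set of size $v$ violates the lemma is at most
$$\Bigl(\frac{eLD}{v}\Bigr)^v\,2^{Tv}\Bigl(\frac vD\Bigr)^{6v/5}\le\bigl(eL2^T\alpha^{1/5}\bigr)^v\le3^{-v}.$$
These bounds sum to less than $1$. $\blacksquare$

### A.4 Proof of Lemma 6.4

We use the hardness of bounded-degree Label Cover, which follows from the PCP theorem and parallel repetition [2, 16]; see [7, Section 2].

> For every $\gamma>0$ there are a finite alphabet $\Sigma$ and a degree bound $\Delta$ such that the following is NP-hard. The input is a bipartite graph with edge set $E$ and all degrees in $[1,\Delta]$, and a map $\pi_f\colon\Sigma\to\Sigma$ for each edge $f=(v,w)$. An assignment $a$ of symbols to vertices satisfies $f$ if $\pi_f(a_v)=a_w$. One must distinguish whether some assignment satisfies all edges or every assignment satisfies at most $\gamma|E|$ edges.

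Take $\gamma=1/(9c^2)$ and $U=E\times\{0,1\}^\Sigma$. For each left vertex $v$, right vertex $w$ and symbol $a$, include in the indexed family $\mathcal F$ the sets
$$F_{v,a}=\{(f,z):v\in f,\ z(\pi_f(a))=0\},\qquad F_{w,a}=\{(f,z):w\in f,\ z(a)=1\}.$$
Each set contains exactly half of the block $\{f\}\times\{0,1\}^\Sigma$ for every edge $f$ at its vertex. The sets are nonempty, cover $U$, and have size at most $D_0=\Delta2^{|\Sigma|}$. An assignment that satisfies all edges selects complementary halves of every block, and so partitions $U$.

Conversely, suppose that some cover has total size at most $c|U|$. Let $\Gamma_v$ be the set of symbols whose sets are chosen at vertex $v$. For every edge $f=(v,w)$ we have $\pi_f(\Gamma_v)\cap\Gamma_w\ne\emptyset$. Otherwise $(f,z)$ would be uncovered when $z$ is the indicator of $\pi_f(\Gamma_v)$.

The size bound says that the average of $|\Gamma_v|+|\Gamma_w|$ over the edges is at most $2c$. So at least half of the edges have $|\Gamma_v|+|\Gamma_w|\le4c$, and hence $|\Gamma_v||\Gamma_w|\le4c^2$. Choosing a symbol uniformly and independently from each $\Gamma_v$ satisfies at least $|E|/(8c^2)>\gamma|E|$ edges in expectation. The Label Cover instance is therefore not in the second case. $\blacksquare$

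## Appendix B. Limitations

The lower bounds concern summaries that are fixed before the instance and depend only on job sizes. They do not cover advice tailored to the instance. On the hard instances for a given pair $A,B$, for example, the single bit "$A$ or $B$" is enough. The constants in the reduction grow quickly with $T$, so the bounds describe the regime of many machines. We have not studied how well profiles can be learned from data.
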